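\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\DM}{D_{\mathrm M}}
\newcommand{\EE}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\dd}{\mathrm d}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{Convergence Analysis of Quantum Diffusion Models:\\ A Score Entropy for Arbitrary Mixed States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

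\begin{abstract}
A discrete diffusion model can generate any distribution on the hypercube once its score is learned. We prove the same for quantum states. We introduce a quantum score and a convex loss that is minimized exactly at this score and can be measured on single copies of the data. Every score estimator defines a reversed Lindblad dynamic. Its error in measured relative entropy is at most the mixing error plus the excess loss, with constant one and with no structural assumption on the state. For diagonal states, the loss, the sampler and the bound reduce to the classical ones. A doubled dynamic prepares a purification of the data with the same error bound. For depolarizing noise on $d$ qubits, a coherent form of uniformization implements both samplers with $d\,\mathrm{polylog}(d/\epsilon)$ score evaluations. The proof uses complex interpolation in place of the change of path measure.
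\end{abstract}

\section{Introduction}
A discrete diffusion model corrupts its data with a continuous-time Markov chain and learns to run the chain backward \cite{CBD,BSD,LME}. Chen and Ying \cite{CY} showed that on $\{0,1\}^d$ this succeeds for every data distribution. Their theory combines three facts.
\begin{itemize}
\item The reversed rates minimize the score entropy, a loss that is an average over the data.
\item The excess of this loss over its minimum bounds the KL error of the sampler.
\item The reversed rates obey a universal bound, so uniformization simulates them at a cost nearly linear in $d$.
\end{itemize}

A distribution on $\{0,1\}^d$ is a diagonal density matrix on $d$ qubits. Suppose instead that we receive copies of an arbitrary state $\rho$ and want a circuit that prepares it. Quantum diffusion models have been proposed for such tasks \cite{ZXCZ,PMC}, but we know of no counterpart of the three facts for general mixed states.

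There are two obstacles. The first concerns training. The reversed dynamic involves $\rho^{1/2}$ and $\rho^{-1/2}$, while a single copy gives access only to linear functions of $\rho$. Fidelity is not a usable loss in general, since even testing closeness to the maximally mixed state takes $\Omega(2^d)$ copies \cite{OW}. The second concerns the analysis. There is no path measure, and the reversed dynamic contains a Hamiltonian whose errors can add coherently over the qubits.

We overcome both obstacles. Our results are as follows.
\begin{itemize}
\item There is a quantum score entropy that is linear in the data, convex in the estimator, and minimized only at the true score (Proposition \ref{proper}).
\item For every estimator, the excess loss bounds the error of an explicit sampler with constant one (Theorem \ref{elbo}). This is the central result. The same quantity bounds the error in preparing a purification.
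\item For any $d$-qubit state, the score is approximated by polylogarithmically many bounded operators per qubit. The sampler then needs a nearly linear number of score evaluations (Proposition \ref{grid} and Theorem \ref{main}).
\item Over a dictionary of Pauli strings, training takes polynomial time and uses only single-copy Pauli measurements (Theorem \ref{learn}).
\end{itemize}

\paragraph{Organization of this paper}
Section \ref{s2} reviews Lindblad dynamics and their simulation. Section \ref{s3} constructs the model and states the central inequality. Section \ref{s4} gives the algorithm and its guarantees. The longer proofs are in the appendix.

\subsection{Related works}
\paragraph*{Quantum Diffusion Models}
One approach diffuses an ensemble of pure states \cite{ZXCZ,BGG}. Vu and Rebentrost \cite{VR} bound the KL error of a learned score in that setting. Their score is a function of the state vector, and the density matrix does not determine it. Fidelity losses for mixed states are studied in \cite{QJWQ}. Fayad \cite{Fay} shows that importing the classical score drift can violate complete positivity.

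The closest works use the Petz recovery map, whose continuous-time form was found by Kwon, Mukherjee and Kim \cite{KMK}. When conditional mutual information decays with distance, noise can be reversed by local channels \cite{SH,HLZG}. Hu et al.\ \cite{HKK} learn generators for a class of states prepared by shallow channel circuits. These guarantees rest on locality, which our error bound does not need.

\paragraph*{Theory of Discrete Diffusion}
Work after \cite{CY} has produced sharper and distribution-adaptive step counts; see \cite{DHW,CW26} and their references. It concerns classical data, and we do not improve its step counts for such data.

\paragraph*{Recoverability}
Following Fawzi and Renner \cite{FR}, the papers \cite{Wil,JRS,SBT} used complex interpolation to bound the error of rotated Petz maps. We take the interpolation method and the density $\beta$ below from them, and the use of measured relative entropy from \cite{SBT}. Their recovery maps are built from powers of a reference state. A learned estimator need not come from any state. Our main new step attaches to every estimator an analytic family with the boundary behavior that interpolation requires.

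The resulting loss is an instance of Kosaki's variational formula for relative entropy \cite{Kos}. Formulas of this type were used to compute and estimate entropies in \cite{BFF,LF}, and the associated resolvents were used for recovery bounds in \cite{CV}.

\section{Preliminaries on Lindblad Dynamics}\label{s2}
All Hilbert spaces are finite dimensional. We write $S(\rho)=-\tr\rho\log\rho$, $D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$ and $\TV(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The \emph{measured relative entropy} $\DM(\rho\|\sigma)$ is the supremum, over all measurements, of the KL divergence between the two outcome distributions. It equals $D$ for commuting states, and Pinsker's inequality gives $\TV\le\sqrt{\DM/2}$. By \cite{BFT},
\begin{equation}\label{var}
\DM(\rho\|\sigma)=\sup_{\omega\succ0}\big\{\tr\rho\log\omega-\log\tr\sigma\omega\big\}.
\end{equation}

The quantum analogue of a continuous-time Markov chain is the Lindblad equation
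\begin{equation}\label{lind}
\dot\sigma=\sum_aL_a\sigma L_a^\dagger-K\sigma-\sigma K^\dagger,\qquad K+K^\dagger=\sum_aL_a^\dagger L_a .
\end{equation}
The $L_a$ are the jump operators, and $(K-K^\dagger)/2i$ is the Hamiltonian. The second equation says that trace is preserved. With or without it, expanding in the number of jumps writes the propagator as a sum of completely positive maps.

A unitary \emph{block-encodes} $A$ if $A$ is obtained from it by preparing some ancillas in $\ket0$ and projecting some onto $\ket0$. Inverse and controlled uses also count as calls. Block encodings can be multiplied and scaled down. From an indexed family of encodings of $A_j$, one call encodes $\sum_jc_jA_j/\sum_j|c_j|$ \cite{GSLW}. We call $\sum_j|c_j|$ the \emph{weight} of the combination.

Classical uniformization evaluates the rates only when a Poisson clock rings. For \eqref{lind}, the clock is kept in superposition. The following is the method of Cleve and Wang \cite{CW17}. Appendix \ref{a-unif} proves it in the time-dependent form that we need.

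\begin{proposition}[Coherent uniformization]\label{unif}
Consider \eqref{lind} with piecewise continuous coefficients on a compact interval, and put $V=\sum_a\ket a\otimes L_a$. Let $\lambda(t)>0$ be continuous with $\int\lambda\le n$, where $n\ge2$ is an integer. Suppose we have block encodings of $V(t)/\sqrt{\lambda(t)}$ and $K(t)/\lambda(t)$, controlled on $t$. For $\eta\in(0,1)$, the final state can be prepared from the initial one to $\TV$ error $\eta$ with $O(n\log(n/\eta))$ calls.
\end{proposition}

\section{Framework of the Quantum Diffusion Model}\label{s3}
\subsection{General Procedure}
\paragraph*{The forward process and its score}
Let $\rho(0)$ be the data. Given finitely many operators $N_a$, the forward process is
\[
\dot\rho=\sum_a\Big(N_a\rho N_a^\dagger-\tfrac12N_a^\dagger N_a\rho-\tfrac12\rho N_a^\dagger N_a\Big).
\]
We work on an interval $[\delta,T]$ on which $\rho(t)$ is invertible. This will be automatic for depolarizing noise.

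Fix one jump $N$. A \emph{resolution} is a finitely supported family of operators $B=(B_x)_{x>0}$ with
\[
\sum_xB_x=N^\dagger .
\]
Let $\rho=\sum_pp\,\Pi_p$ be the spectral decomposition of an invertible state. Its \emph{score} is the resolution
\begin{equation}\label{score}
C_x=\sum_{p/q=x}\Pi_pN^\dagger\Pi_q,\qquad\text{so that}\qquad\sum_xx^zC_x=\rho^zN^\dagger\rho^{-z}.
\end{equation}
Thus $C_x$ is the part of the reversed jump that multiplies probability by $x$.

A \emph{score estimator} assigns a resolution $B_a(t)$ to each $a$ and $t\in[\delta,T]$. We assume that it is given by a list, of fixed length, of measurable pairs $(x_k(t),B_{a,k}(t))$, with $\log x_k$ and $B_{a,k}$ bounded. The true score has this form. No commutation or consistency condition is imposed.

\paragraph*{The reversed process}
For a resolution $B$ and $z\in\mathbb C$, define
\begin{equation}\label{LK}
L_z=\sum_xx^zB_x,\qquad
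K_z=\frac12N^\dagger N+\sum_{x,y}\frac{(x/y)^z-1}{x-y}\Big(xy\,B_y^\dagger B_x-y\,B_xB_y^\dagger\Big).
\end{equation}
Here and below, quotients at $x=y$ are defined by continuity. Both families are entire in $z$.

\begin{lemma}\label{edges}
If $\re z=0$, then $K_z+K_z^\dagger=L_zL_z^\dagger$. If $\re z=\frac12$, then $K_z+K_z^\dagger=L_z^\dagger L_z$.
\end{lemma}
\begin{proof}
Put $r=x/y$. Exchange $x$ and $y$ in $K_z^\dagger$, and use $\sum_{x,y}B_xB_y^\dagger=N^\dagger N$. This gives
\[
K_z+K_z^\dagger=\sum_{x,y}\frac{xy\,(r^z-r^{-\bar z})}{x-y}B_y^\dagger B_x+\sum_{x,y}\frac{xr^{-\bar z}-yr^z}{x-y}B_xB_y^\dagger .
\]
For $z=i\tau$ the two coefficients are $0$ and $r^{i\tau}$. For $z=\frac12+i\tau$ they are $\sqrt{xy}\,r^{i\tau}$ and $0$.
\end{proof}

The sampler draws one real number $\tau$ from the density
\[
\beta(\tau)=\frac{\pi}{2\cosh^2(\pi\tau)}
\]
and uses $z=\frac12+i\tau$ for all jumps and all times. Starting from an invertible state $\gamma$, it runs backward from $T$ to $\delta$:
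\begin{equation}\label{rev}
-\dot\sigma_\tau=\sum_a\Big(L_{a,z}\sigma_\tau L_{a,z}^\dagger-K_{a,z}\sigma_\tau-\sigma_\tau K_{a,z}^\dagger\Big),\qquad\sigma_\tau(T)=\gamma .
\end{equation}
By Lemma \ref{edges}, this is a Lindblad equation for every estimator. The generated state is $\hat\rho=\EE_\tau\,\sigma_\tau(\delta)$.

There is also a version on two copies of the Hilbert space, modeled on the coherent absorber of \cite{SRZ}. Write $\ket X=\sum_{u,v}X_{uv}\ket u\ket v$, so that $\ket{\rho^z}$ purifies $\rho$ when $\re z=\frac12$. In \eqref{rev}, replace the operators of each jump by
\begin{equation}\label{double}
\tilde L=L_z\otimes I-I\otimes\bar N,\qquad
\tilde K=K_z\otimes I+\tfrac12I\otimes(N^\dagger N)^\top-L_z\otimes N^\top .
\end{equation}
Lemma \ref{edges} gives $\tilde K+\tilde K^\dagger=\tilde L^\dagger\tilde L$. Let $\Omega_\tau$ be the state of this \emph{doubled sampler} at time $\delta$, started from $\ket{\gamma^z}$.

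\paragraph*{Training objective}
Define the Hermitian operator
\begin{equation}\label{Lambda}
\Lambda(B)=\sum_{x,y}\Big(xy\,\frac{\log x-\log y}{x-y}\,B_y^\dagger B_x-\frac{x\log x-y\log y}{x-y}\,B_xB_y^\dagger\Big).
\end{equation}
The \emph{quantum score entropy} is
\[
\cL(B)=\int_\delta^T\sum_a\tr\big[\rho(t)\Lambda(B_a(t))\big]\,\dd t .
\]
It is an average of observables, each measured on one noisy copy of the data.

\begin{proposition}\label{proper}
Let $\rho$ be invertible with score $C$, and put $e_N(\rho)=\tr(N^\dagger N\rho\log\rho)-\tr(N\rho N^\dagger\log\rho)$. For every resolution $B$,
\[
\tr\rho\Lambda(B)=-e_N(\rho)+\ell_\rho(B),\qquad
\ell_\rho(B)=\int_0^\infty\tr\big[\rho\,(sE_s^\dagger E_s+E_sE_s^\dagger)\big]\frac{\dd s}s,
\]
where $E_s=\sum_x\frac{x}{x+s}(B_x-C_x)$. In particular, the loss is convex on resolutions, and $C$ is its only minimizer.
\end{proposition}

The proof is in Appendix \ref{a-proper}. Since $\frac{\dd}{\dd t}S(\rho(t))=\sum_ae_{N_a}(\rho(t))$, the \emph{excess loss} is
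\begin{equation}\label{excess}
\cE(B):=\cL(B)-\min\cL=\int_\delta^T\sum_a\ell_{\rho(t)}(B_a(t))\,\dd t=\cL(B)+S(\rho(T))-S(\rho(\delta)).
\end{equation}

\begin{theorem}\label{elbo}
For every score estimator $B$,
\begin{align}
\DM(\rho(\delta)\,\|\,\hat\rho)&\le D(\rho(T)\|\gamma)+\cE(B),\label{b1}\\
-\EE_\tau\log\bra{\rho(\delta)^z}\Omega_\tau\ket{\rho(\delta)^z}&\le D(\rho(T)\|\gamma)+\cE(B).\label{b2}
\end{align}
\end{theorem}

The proof is in Appendix \ref{a-elbo}. It builds an analytic approximation $X_z$ to $\rho(\delta)^z$ on the strip $0\le\re z\le\frac12$. The first identity of Lemma \ref{edges} makes $X_z$ a contraction on the left edge. The second bounds $X_zX_z^\dagger$ by the generated state on the right edge. The derivative at $z=0$ is given by the loss.

\begin{remark}[The classical case]
Let the $N_a$ be the $d$ bit flips, and let $\rho=\mathrm{diag}(p)$ and $\gamma$ be diagonal. A classical estimate $s_i(v)$ of $c_i(v)=p(v+e_i)/p(v)$ gives the resolution $B_{i,x}=\sum_{v:s_i(v)=x}\ket{v+e_i}\bra v$. All terms with $x\ne y$ in \eqref{LK} and \eqref{Lambda} vanish. For every $\tau$, \eqref{rev} is the Markov chain with rates $s_i(v)$, and
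\[
\ell_\rho(B_i)=\EE_{v\sim p}\big[s_i-c_i+c_i\log(c_i/s_i)\big].
\]
So \eqref{b1} becomes the KL bound used in \cite{CY}. It is an equality when $s$ is the score of another distribution $q$ and $\gamma=\mathrm{diag}(q(T))$. Hence the constant one is optimal.
\end{remark}

\begin{remark}[The measured divergence]\label{measured}
Take an invertible state of three qubits and depolarize only the first. Use the score of the marginal $\rho_{12}(t)$ as the estimator, and let $\gamma=\rho(T)$. Then $\cE$ is the decrease of the conditional mutual information $I(1{:}3|2)$, and \eqref{b1} is a recovery inequality of the kind proved in \cite{SBT}. Numerical counterexamples \cite{FF} indicate that such inequalities fail with $D$ in place of $\DM$.
\end{remark}

\subsection{Independent depolarization as forward process}
From now on, the $N_a$ are the $3d$ single-qubit Pauli operators on $d$ qubits, and $\gamma=I/2^d$. Put $\kappa(t)=1+1/t$.

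\begin{proposition}\label{forward}
For every $\rho(0)$ and $t>0$, the state $\rho(t)$ is invertible, and
\[
D(\rho(t)\|\gamma)\le de^{-4t},\qquad\TV(\rho(0),\rho(t))\le3dt,\qquad N_a\rho(t)N_a\preceq\kappa(t)\rho(t).
\]
\end{proposition}
\begin{proof}
By time $t$, each qubit is independently kept with probability $e^{-4t}$ and otherwise replaced by $I/2$. This gives invertibility. If $j$ qubits are kept, the divergence from $\gamma$ is at most $j\log2$, so convexity gives the first bound. Jumps occur at total rate $3d$, which gives the second.

Equivalently, each qubit is conjugated by $I$ with probability $q_0=(1+3e^{-4t})/4$, and by each Pauli with probability $q_1=(1-e^{-4t})/4$. A further conjugation by $N_a$ permutes these four probabilities on one qubit. The third bound follows from $q_0/q_1=1+4/(e^{4t}-1)\le\kappa(t)$.
\end{proof}

The last inequality is the operator form of the ratio bound of \cite{CY}.

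\section{Main Results}\label{s4}
\subsection{Assumptions}
We make two assumptions on the estimator and none on the data.

\begin{assumption}\label{as1}
The excess loss satisfies $\cE(B)\le\epsilon$.
\end{assumption}

The second assumption is boundedness. Here the quantum case differs from the classical one. The true score can have exponentially many components, and its ratios $x$ need not be bounded by $\kappa(t)$. Nevertheless, one small grid serves all states. For an integer $m\ge2$, let
\[
\cG_m=\Big\{\exp\Big(j+\tfrac{1-\cos(\pi l/m)}2\Big):\ j,l\in\mathbb Z,\ -m\le j<m,\ 0\le l\le m\Big\},\qquad J=|\cG_m|=2m^2+1 .
\]

\begin{proposition}\label{grid}
Let $N$ be a Pauli operator, and let $\rho$ be an invertible state with $N\rho N\preceq\kappa\rho$. There is a resolution $B$ supported on $\cG_m$, depending continuously on $\rho$, such that
\[
\sqrt{1+x}\,\|B_x\|\lesssim m^4\sqrt\kappa\quad\text{for all }x,\qquad\ell_\rho(B)\lesssim\kappa\,m\,e^{-m}.
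\]
\end{proposition}

The proof is in Appendix \ref{a-grid}.

\begin{assumption}\label{as2}
The estimator is supported on $\cG_m$ and piecewise continuous in $t$. For some $b\ge1$, we have a unitary, controlled on $(t,a,x)$, that block-encodes $\sqrt{1+x}\,B_{a,x}(t)/(b\sqrt{\kappa(t)})$.
\end{assumption}

A \emph{score evaluation} is one call to this unitary. Set
\[
\Gamma=dJ^2b^2\big(T+\log(T/\delta)\big).
\]
Under Assumption \ref{as2}, the loss can be estimated efficiently. The two coefficients in \eqref{Lambda} are at most $\sqrt{xy}$ and $m+1$ in absolute value. So $\Lambda(B_a(t))$ is a combination of products of two encoded operators, with weight at most $(m+2)J^2b^2\kappa(t)$. Draw $t$, $a$ and one term in proportion to these weights, and run a Hadamard test. This gives an unbiased estimate of $\cL(B)$, of magnitude $O(m\Gamma)$, from one copy of the data and two score evaluations.

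\subsection{Algorithm}
Algorithm \ref{alg} applies Proposition \ref{unif} to \eqref{rev}. As in \cite{CY}, the clock speeds up as the noise level falls, and the run stops at time $\delta$.

\begin{algorithm}[ht]
\caption{Generating a state from a score estimator}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} an estimator satisfying Assumption \ref{as2}, times $0<\delta<1\le T$, a tolerance $\eta\in(0,1)$.
\STATE Draw $U\sim\mathrm{Unif}(-1,1)$. Set $\tau=\pi^{-1}\mathrm{artanh}\,U$ and $z=\frac12+i\tau$.
\STATE Prepare $d$ qubits in a uniformly random basis state.
\STATE Set $\lambda(t)=15\,d\,|z|J^2b^2\kappa(t)$.
\STATE Simulate \eqref{rev} from $T$ to $\delta$ by Proposition \ref{unif}, with intensity $\lambda$ and tolerance $\eta$.
\STATE \textbf{return} the $d$ qubits.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Algorithm}
\paragraph*{Results for general states}
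\begin{theorem}\label{main}
Let $\rho(0)$ be any state on $d$ qubits, and suppose Assumptions \ref{as1} and \ref{as2} hold. Algorithm \ref{alg} makes $O(\Gamma\log(\Gamma/\eta))$ score evaluations in expectation. Moreover:
\begin{enumerate}
\item The sampling dynamic satisfies $\DM(\rho(\delta)\|\hat\rho)\le de^{-4T}+\epsilon$.
\item The output $\rho_{\rm out}$ satisfies
\[
\TV(\rho(0),\rho_{\rm out})\le\sqrt{(de^{-4T}+\epsilon)/2}+3d\delta+\eta .
\]
\item At the same order of cost, the doubled sampler outputs $2d$ qubits. Their $\TV$ distance from the purification $\ket{\rho(\delta)^z}$, averaged over $\tau$, is at most $\sqrt{de^{-4T}+\epsilon}+\eta$.
\end{enumerate}
For $\epsilon\le\frac14$, take $T=\log(d/\epsilon)$, $\delta=\sqrt\epsilon/d$ and $\eta=\sqrt\epsilon$. Every state then has an estimator that satisfies both assumptions with $m=O(\log(d/\epsilon))$ and $b=O(m^4)$. Any such estimator gives $\TV$ error $O(\sqrt\epsilon)$ with $d\,\mathrm{polylog}(d/\epsilon)$ evaluations.
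\end{theorem}

The proof is in Appendix \ref{a-main}.

\begin{remark}
Like its classical counterpart, the theorem counts score evaluations. It does not say that every score has a small circuit. Unlike classical uniformization, the simulation is not exact: it has error $\eta$, at a cost logarithmic in $1/\eta$.
\end{remark}

\paragraph*{Results for scores in a Pauli dictionary}
Let $\cO$ be a set of Pauli strings that contains the $N_a$. One example is the set of all strings acting on at most a fixed number of qubits, with no geometric restriction. Fix $m$, $b\ge2$ and a partition of $[\delta,T]$ into $Q$ intervals. Let $\cB$ be the class of estimators on $\cG_m$ that are constant on each interval and for which each $\sqrt{1+x}\,B_{a,x}(t)$ is a combination of $\cO$ with weight at most $b$. They satisfy Assumption \ref{as2} with explicit circuits of polynomial size.

\begin{theorem}\label{learn}
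For any $\rho(0)$, one can find $B\in\cB$ such that, with probability at least $0.99$,
\[
\DM(\rho(\delta)\|\hat\rho)\le de^{-4T}+\min_{B'\in\cB}\cE(B')+\epsilon .
\]
The procedure measures Pauli strings on single copies of $\rho(0)$. The number of copies and the classical running time are polynomial in $d,|\cO|,Q,m,b,T$ and $1/\epsilon$.
\end{theorem}

The proof is in Appendix \ref{a-learn}. For local estimators the approximation error has a simple meaning. Let $R$ be a set of qubits that contains the one on which $N_a$ acts. Applying Proposition \ref{proper} to $\rho$ and to its marginal $\rho_R$ shows that the least value of $\ell_\rho$, over all resolutions acting on $R$, is
\[
D(N_a\rho N_a\|\rho)-D(N_a\rho_RN_a\|\rho_R).
\]

\section{Conclusion}
Generating a quantum state reduces to a regression problem on single copies of that state. The error bound has the same form and constant as for discrete diffusion, and the number of score evaluations is nearly linear. Two questions remain open.

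\paragraph*{States with simple scores}
Theorem \ref{learn} turns learning to prepare a state into a problem of approximation. Which thermal states with long-range interactions have scores close to few-body operators at every noise level?

\paragraph*{Removing the shared random parameter}
Our bound holds on average over one parameter $\tau$ that all jumps share. We do not know whether a single Lindblad equation, computed as cheaply from the estimator, can satisfy \eqref{b1} up to a constant factor.

\begin{thebibliography}{QJWQ26}\small
\bibitem[BFF24]{BFF} P. Brown, H. Fawzi, O. Fawzi, \emph{Device-independent lower bounds on the conditional von Neumann entropy}, Quantum 8 (2024).
\bibitem[BFT17]{BFT} M. Berta, O. Fawzi, M. Tomamichel, \emph{On variational expressions for quantum relative entropies}, Lett. Math. Phys. 107 (2017).
\bibitem[BGG26]{BGG} M. Bompais, M. Gu\c t\u a, J. P. Garrahan, \emph{Generating quantum ensembles via reverse-time quantum diffusions}, arXiv:2606.03848.
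\bibitem[BSD+24]{BSD} J. Benton, Y. Shi, V. De Bortoli, G. Deligiannidis, A. Doucet, \emph{From denoising diffusions to denoising Markov models}, J. R. Stat. Soc. B 86 (2024).
\bibitem[CBD+22]{CBD} A. Campbell et al., \emph{A continuous time framework for discrete denoising models}, NeurIPS 2022.
\bibitem[CV20]{CV} E. A. Carlen, A. Vershynina, \emph{Recovery map stability for the data processing inequality}, J. Phys. A 53 (2020).
\bibitem[CW17]{CW17} R. Cleve, C. Wang, \emph{Efficient quantum algorithms for simulating Lindblad evolution}, ICALP 2017.
\bibitem[CW26]{CW26} S. Chen, L. Wang, \emph{Parallelism, critical windows, and separations among diffusion language models}, arXiv:2609.20539.
\bibitem[CY24]{CY} H. Chen, L. Ying, \emph{Convergence analysis of discrete diffusion model: exact implementation through uniformization}, arXiv:2402.08095.
\bibitem[DHW26]{DHW} D. Dmitriev, Z. Huang, Y. Wei, \emph{Efficient sampling with discrete diffusion models: sharp and adaptive guarantees}, arXiv:2602.15008.
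\bibitem[Fay26]{Fay} A. Fayad, \emph{Score reversal is not free for quantum diffusion models}, arXiv:2603.06488.
\bibitem[FF18]{FF} H. Fawzi, O. Fawzi, \emph{Efficient optimization of the quantum relative entropy}, J. Phys. A 51 (2018).
\bibitem[FR15]{FR} O. Fawzi, R. Renner, \emph{Quantum conditional mutual information and approximate Markov chains}, Comm. Math. Phys. 340 (2015).
\bibitem[GSLW19]{GSLW} A. Gily\'en, Y. Su, G. H. Low, N. Wiebe, \emph{Quantum singular value transformation and beyond}, STOC 2019.
\bibitem[Hir52]{Hir} I. I. Hirschman, \emph{A convexity theorem for certain groups of transformations}, J. Analyse Math. 2 (1952).
\bibitem[HKK+26]{HKK} F. Hu et al., \emph{Learning and generating mixed states prepared by shallow channel circuits}, arXiv:2604.01197.
\bibitem[HLZG25]{HLZG} F. Hu, G. Liu, Y. Zhang, X. Gao, \emph{Local diffusion models and phases of data distributions}, preprint, 2025.
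\bibitem[JRS+18]{JRS} M. Junge, R. Renner, D. Sutter, M. M. Wilde, A. Winter, \emph{Universal recovery maps and approximate sufficiency of quantum relative entropy}, Ann. Henri Poincar\'e 19 (2018).
\bibitem[KMK22]{KMK} H. Kwon, R. Mukherjee, M. S. Kim, \emph{Reversing Lindblad dynamics via continuous Petz recovery map}, Phys. Rev. Lett. 128 (2022).
\bibitem[Kos86]{Kos} H. Kosaki, \emph{Relative entropy of states: a variational expression}, J. Operator Theory 16 (1986).
\bibitem[LF25]{LF} Y. Lu, K. Fang, \emph{Estimating quantum relative entropies on quantum computers}, preprint, 2025.
\bibitem[LME24]{LME} A. Lou, C. Meng, S. Ermon, \emph{Discrete diffusion modeling by estimating the ratios of the data distribution}, ICML 2024.
\bibitem[OW15]{OW} R. O'Donnell, J. Wright, \emph{Quantum spectrum testing}, STOC 2015.
\bibitem[PMC25]{PMC} M. Parigi, S. Martina, F. Caruso, \emph{Quantum-noise-driven generative diffusion models}, Adv. Quantum Technol. 8 (2025).
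\bibitem[QJWQ26]{QJWQ} Q. Qian, J. Jin, S. Wang, Y. Qian, \emph{Information-calibrated quantum diffusion: aligning forward noise with reverse recoverability}, arXiv:2608.14083.
\bibitem[SBT17]{SBT} D. Sutter, M. Berta, M. Tomamichel, \emph{Multivariate trace inequalities}, Comm. Math. Phys. 352 (2017).
\bibitem[SH25]{SH} S. Sang, T. H. Hsieh, \emph{Stability of mixed-state quantum phases via finite Markov length}, Phys. Rev. Lett. 134 (2025).
\bibitem[SRZ12]{SRZ} K. Stannigel, P. Rabl, P. Zoller, \emph{Driven-dissipative preparation of entangled states in cascaded quantum-optical networks}, New J. Phys. 14 (2012).
\bibitem[Tre13]{Tre} L. N. Trefethen, \emph{Approximation Theory and Approximation Practice}, SIAM, 2013.
\bibitem[VR26]{VR} D.-L. Vu, P. Rebentrost, \emph{Reverse quantum state diffusion from differential geometry}, arXiv:2609.39861.
\bibitem[Wil15]{Wil} M. M. Wilde, \emph{Recoverability in quantum information theory}, Proc. R. Soc. A 471 (2015).
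\bibitem[ZXCZ24]{ZXCZ} B. Zhang, P. Xu, X. Chen, Q. Zhuang, \emph{Generative quantum machine learning via denoising diffusion probabilistic models}, Phys. Rev. Lett. 132 (2024).
\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition \ref{unif}}\label{a-unif}
Scale $\lambda$ up so that $\int\lambda=n$, and cut time into $n$ segments with $\int\lambda=1$. It suffices to simulate each segment to error $\eta/n$.

Cut a segment into $M$ steps with $\int\lambda=1/M$. Let $V_j$ and $K_j$ be the values of $V/\sqrt\lambda$ and $K/\lambda$ at a point of step $j$. Using a fresh qutrit and a fresh index register, put
\[
A_j=\ket0\otimes(I-K_j/M)+M^{-1/2}\ket2\otimes V_j ,
\]
where the index register is in a fixed state in the first term. Then $A_j^\dagger A_j=I+O(M^{-2})$, so $A=A_M\cdots A_1$ is within $O(1/M)$ of an isometry. Tracing out the fresh registers gives a first-order scheme for \eqref{lind}, which converges to the propagator as $M\to\infty$.

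To encode $A_j$, prepare the qutrit in the state proportional to $\ket0+M^{-1/2}(\ket1+\ket2)$. According to its value, apply $I$, the encoding of $-K_j$, or the encoding of $V_j$. Within the span of $\ket0$ and $\ket1$, rotate the direction $\ket0+M^{-1/2}\ket1$ to $\ket0$. Scale the branch $\ket2$ down by $(1+1/M)^{-1/2}$, and accept the values $0$ and $2$. This encodes $A_j/\sqrt{(1+1/M)(1+2/M)}$. The $M$ steps together encode $cA$ with $c\ge e^{-3/2}>\sin(\pi/14)$. Scale down to $c=\sin(\pi/14)$.

All qutrits can be prepared first and rotated last. In the prepared state, the number of nonzero qutrits is binomial with mean at most $2$. Modify the middle stage so that it reversibly locates the first $k$ nonzero qutrits and makes the calls only for those, in order. This uses $O(k)$ calls and changes the encoded operator by at most $2\sqrt{2^k/k!}$.

We now use robust oblivious amplitude amplification \cite{GSLW}. If a unitary encodes an operator within $\xi$ of $\sin(\pi/14)$ times an isometry, with $\xi$ small, then seven calls implement that isometry to error $O(\sqrt\xi)$. Take $k=O(\log(n/\eta))$, and then take $M$ large. The number of calls does not depend on $M$. \qed

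\subsection{Proof of Proposition \ref{proper}}\label{a-proper}
Partial fractions give
\begin{align*}
\int_0^\infty\frac{xy\,\dd s}{(x+s)(y+s)}&=xy\,\frac{\log x-\log y}{x-y},\\
\int_0^\infty\Big(\frac{s}{(x+s)(y+s)}-\frac1{1+s}\Big)\dd s&=-\frac{x\log x-y\log y}{x-y}.
\end{align*}
Put $Z_s=\sum_x\frac x{x+s}B_x$, so that $N^\dagger-Z_s=\sum_x\frac s{x+s}B_x$. Then
\[
\Lambda(B)=\int_0^\infty\Big(sZ_s^\dagger Z_s+(N^\dagger-Z_s)(N^\dagger-Z_s)^\dagger-\frac s{1+s}N^\dagger N\Big)\frac{\dd s}s .
\]
Let $Z_s^*$ be the operator $Z_s$ for $B=C$. Since $\rho C_x=xC_x\rho$, we have $\rho(N^\dagger-Z_s^*)=sZ_s^*\rho$. Substitute $Z_s=Z_s^*+E_s$ and take the trace against $\rho$. The term linear in $E_s$ is
\[
2\re\tr\big[E_s^\dagger\big(sZ_s^*\rho-\rho(N^\dagger-Z_s^*)\big)\big]=0 .
\]
Hence $\tr\rho\Lambda(B)=\tr\rho\Lambda(C)+\ell_\rho(B)$.

Next put $\mu_x=\sum_{p/q=x}q\tr(\Pi_pN^\dagger\Pi_qN)\ge0$. By \eqref{score},
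\begin{equation}\label{orth}
\tr\rho C_y^\dagger C_x=\mu_x\mathbf 1_{x=y},\qquad\tr\rho C_xC_y^\dagger=x\mu_x\mathbf 1_{x=y}.
\end{equation}
At $x=y$, the coefficients in \eqref{Lambda} are $x$ and $1+\log x$. So $\tr\rho\Lambda(C)=-\sum_x\mu_x\,x\log x=-e_N(\rho)$.

Finally, $\ell_\rho(B)=0$ forces $E_s=0$ for all $s$. The functions $s\mapsto x/(x+s)$ are linearly independent, so $B=C$. \qed

\subsection{Proof of Theorem \ref{elbo}}\label{a-elbo}
\paragraph*{An analytic family}
Let $X_z(t)$ solve
\begin{equation}\label{X}
-\dot X_z=\sum_a\Big(L_{a,z}X_zN_a-K_{a,z}X_z-\tfrac12X_zN_a^\dagger N_a\Big),\qquad X_z(T)=\gamma^z .
\end{equation}
The coefficients are entire in $z$ and locally bounded, uniformly in $t$. The Picard series therefore shows that $X_z(t)$ is entire. On the strip $0\le\re z\le\frac12$, we have $\|L_{a,z}\|=O(1)$ and $\|K_{a,z}\|=O(1+|z|)$. Hence $\|X_z(t)\|\le e^{O(1+|z|)}$ there. These constants may depend on all the data, and they will not enter the final bound.

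\paragraph*{The two edges}
Let $Y=X_zX_z^\dagger$ and $R_a=L_{a,z}X_z-X_zN_a^\dagger$. Completing the square in \eqref{X} gives
\[
-\dot Y=\sum_a\Big(L_{a,z}YL_{a,z}^\dagger-K_{a,z}Y-YK_{a,z}^\dagger\Big)-\sum_aR_aR_a^\dagger .
\]
The equation without the last sum has a positive propagator as $t$ decreases. By Duhamel's formula, $Y$ is bounded above by the solution of that equation with the same value at $T$.

If $z=i\tau$, then $Y(T)=I$, and the constant $I$ is that solution by Lemma \ref{edges}. If $z=\frac12+i\tau$, then $Y(T)=\gamma$, and the solution is $\sigma_\tau$. Thus
\begin{equation}\label{bounds}
\|X_{i\tau}(\delta)\|\le1,\qquad X_{1/2+i\tau}(\delta)\,X_{1/2+i\tau}(\delta)^\dagger\preceq\sigma_\tau(\delta).
\end{equation}

\paragraph*{The derivative at zero}
We have $L_0=N^\dagger$ and $K_0=\frac12N^\dagger N$. So at $z=0$, the right side of \eqref{X} is $\mathcal F^*(X_0)$, where $\mathcal F^*$ is the adjoint of the forward generator. In particular, $X_0(t)=I$.

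Use $N=\sum_yB_y^\dagger$ and the identity
\[
y\,\frac{\log x-\log y}{x-y}+\log x=\frac{x\log x-y\log y}{x-y}.
\]
With \eqref{LK}, they give $\partial_z(K_z-L_zN)|_{z=0}=\Lambda(B)$. Therefore $W=\partial_zX_z|_{z=0}$ satisfies
\[
-\dot W=\mathcal F^*(W)-\sum_a\Lambda(B_a(t)),\qquad W(T)=\log\gamma .
\]
It follows that $\frac{\dd}{\dd t}\tr\rho(t)W(t)=\sum_a\tr\rho(t)\Lambda(B_a(t))$. Integrating and using \eqref{excess}, we get
\begin{equation}\label{deriv}
S(\rho(\delta))+\tr\rho(\delta)W(\delta)=S(\rho(\delta))+\tr\rho(T)\log\gamma-\cL(B)=-D(\rho(T)\|\gamma)-\cE(B).
\end{equation}

\paragraph*{Interpolation}
Write $\rho=\rho(\delta)$, fix $\omega\succ0$, and set
\[
g(z)=\tr\big[\rho^{1-z}\omega^zX_z(\delta)\big].
\]
Then $g(0)=1$, and \eqref{deriv} gives
\begin{equation}\label{gprime}
g'(0)=\tr\rho\log\omega-D(\rho(T)\|\gamma)-\cE(B).
\end{equation}
By \eqref{bounds} and H\"older's inequality for Schatten norms,
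\[
|g(i\tau)|\le1,\qquad|g(\tfrac12+i\tau)|^2\le\|\rho^{1/2}\|_2^2\,\|\omega^{1/2}X_{1/2+i\tau}(\delta)\|_2^2\le\tr\omega\sigma_\tau(\delta)\le\|\omega\| .
\]
Since $g$ grows at most exponentially, the Phragm\'en--Lindel\"of principle shows that it is bounded on the strip. For such a function and $0<\theta<\frac12$, Hirschman's inequality \cite{Hir} states that
\[
\log|g(\theta)|\le\sin(2\pi\theta)\int_{\mathbb R}\Big(\frac{\log|g(i\tau)|}{\cosh2\pi\tau-\cos2\pi\theta}+\frac{\log|g(\frac12+i\tau)|}{\cosh2\pi\tau+\cos2\pi\theta}\Big)\dd\tau .
\]
Drop the first term, which is nonpositive. Divide by $\theta$ and let $\theta\downarrow0$. The left side tends to the real number $g'(0)$. The remaining kernel tends to $2\beta(\tau)$, and it is at most $2\pi/\cosh2\pi\tau$ for $\theta\le\frac14$. Since $\log|g|$ is bounded above, Fatou's lemma gives
\begin{equation}\label{interp}
g'(0)\le\int\beta(\tau)\log|g(\tfrac12+i\tau)|^2\,\dd\tau .
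\end{equation}
By Jensen's inequality, the right side is at most $\log\tr\omega\hat\rho$. Combine this with \eqref{gprime} and take the supremum in \eqref{var}. This proves \eqref{b1}.

\paragraph*{The purification}
Let $z=\frac12+i\tau$. By \eqref{double}, equation \eqref{X} reads $-\frac{\dd}{\dd t}\ket{X_z}=-\sum_a\tilde K_a\ket{X_z}$. So $\ket{X_z(\delta)}\bra{X_z(\delta)}$ is the term with no jumps in the expansion of $\Omega_\tau$. All other terms are positive. Taking $\omega=I$, we obtain
\[
\bra{\rho^z}\Omega_\tau\ket{\rho^z}\ge\big|\tr\rho^{\bar z}X_z(\delta)\big|^2=|g(z)|^2,
\]
because $\bar z=1-z$. Now \eqref{b2} follows from \eqref{gprime} and \eqref{interp}. \qed

\subsection{Proof of Proposition \ref{grid}}\label{a-grid}
The hypothesis says that $\|\rho^{1/2}N\rho^{-1/2}\|^2\le\kappa$, and it forces $\kappa\ge1$. The weights in \eqref{orth} satisfy
\begin{equation}\label{moments}
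\sum_x\mu_x=\sum_xx\mu_x=1,\qquad\sum_xx^2\mu_x=\|\rho N\rho^{-1/2}\|_2^2\le\kappa .
\end{equation}

\paragraph*{Construction}
Let $-m=w_0<\dots<w_{J-1}=m$ be the logarithms of the grid points. In each interval $[j,j+1]$ they are the $m+1$ Chebyshev points, endpoints included. For $k\ge1$, define $\varphi_k$ on $[-m,m]$ as the continuous function that is a polynomial of degree at most $m$ on each such interval and has $\varphi_k(w_l)=\mathbf 1_{k=l}$. Extend it by $0$ for $w<-m$, and by $\varphi_k(m)(m+1-w)_+$ for $w>m$. Put $\varphi_0=1-\sum_{k\ge1}\varphi_k$ and
\[
B_{e^{w_k}}=\sum_x\varphi_k(\log x)\,C_x .
\]
This is a resolution because the $\varphi_k$ sum to one.

\paragraph*{Norms}
For $k\ge1$, the function $\varphi_k$ is supported in $[w_k-1,w_k+1]$. It is bounded by the Lebesgue constant, which is $O(\log m)$ \cite[Theorem 15.2]{Tre}. By Markov's inequality for polynomials, it is $O(m^2\log m)$-Lipschitz. The same bounds hold for $\psi_k(w)=e^{(w_k-w)/2}\varphi_k(w)$.

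Write $f(w)=\int\hat f(u)e^{iuw}\dd u$. Cauchy--Schwarz and Plancherel give $\|\hat f\|_1\lesssim(\|f\|_2\|f'\|_2)^{1/2}$, which is $O(m\log m)$ for both functions. By \eqref{score},
\[
B_{e^{w_k}}=\int\hat\varphi_k(u)\,\rho^{iu}N\rho^{-iu}\dd u,\qquad
e^{w_k/2}B_{e^{w_k}}=\int\hat\psi_k(u)\,\rho^{1/2+iu}N\rho^{-1/2-iu}\dd u .
\]
Thus these operators are continuous in $\rho$, and $\sqrt{1+e^{w_k}}\,\|B_{e^{w_k}}\|\lesssim m\log m\,\sqrt\kappa$. The remaining operator $B_{e^{-m}}$ is $N$ minus their sum, so its norm is $O(m^3\log m)$.

\paragraph*{Loss}
Let $F_s(w)=e^w/(e^w+s)$. By \eqref{orth}, we have $\ell_\rho(B)=\sum_x\mu_xh(x)$, where
\[
h(x)=\int_0^\infty(s+x)\Big(\sum_k\varphi_k(\log x)F_s(w_k)-F_s(\log x)\Big)^2\frac{\dd s}s .
\]

Suppose first that $\log x\in[j,j+1]\subset[-m,m]$. If a function is analytic and bounded by $M$ in the Bernstein ellipse of parameter $4$ around this interval, then its Chebyshev interpolant of degree $m$ has error at most $\frac43M4^{-m}$ \cite[Theorem 8.2]{Tre}. In that ellipse, $|\mathrm{Im}\,w|<1$ and $|w-\log x|<2$. Hence $|e^w+s|\ge\max(|e^w|,s)$, which gives $|F_s|\le e^2x/s$ and $|1-F_s|\le e^2s/x$. Interpolation reproduces constants, so the error is $O(4^{-m}\min(x/s,s/x))$. It follows that $h(x)\lesssim16^{-m}x$.

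Suppose now that $|\log x|>m$. The numbers $\varphi_k(\log x)$ then form a probability vector on the two extreme grid points, and $h$ is convex in this vector. If all the mass is on one point $y$, the integral equals $y-x+x\log(x/y)$. For $x<e^{-m}$, all the mass is on $y=e^{-m}$, so $h(x)\le e^{-m}$. For $x>e^m$, we get $h(x)\le2x\log x\le2me^{-m}x^2$.

Summing these bounds with \eqref{moments} gives $\ell_\rho(B)\lesssim\kappa me^{-m}$. \qed

\subsection{Proof of Theorem \ref{main}}\label{a-main}
\paragraph*{Number of evaluations}
The number $\tau$ drawn by the algorithm has density $\beta$. For $z=\frac12+i\tau$ and $r>0$,
\[
|r^z-1|=\Big|z\int_1^ru^{z-1}\dd u\Big|\le2|z|\,|\sqrt r-1| .
\]
So in \eqref{LK}, the coefficient of $B_y^\dagger B_x$ has modulus at most $2|z|\sqrt{xy}$, and that of $B_xB_y^\dagger$ at most $2|z|$.

In terms of the operators encoded in Assumption \ref{as2}, $L_{a,z}$ therefore has weight at most $Jb\sqrt\kappa$. Likewise $K_{a,z}$ has weight at most $\frac12+4|z|J^2b^2\kappa\le5|z|J^2b^2\kappa$. Using a uniform superposition over the $3d$ indices, $O(1)$ score evaluations encode $V/\sqrt\lambda$ and $\sum_aK_{a,z}/\lambda$. We have $\int_\delta^T\lambda\le15|z|\Gamma$, and $|z|$ has exponential tails. Proposition \ref{unif} now gives the stated expected cost.

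For the doubled sampler, the weights of \eqref{double} are larger by at most a constant factor. Its initial state $\ket{\gamma^z}$ consists of $d$ Bell pairs, up to a phase.

\paragraph*{Error bounds}
Item 1 follows from \eqref{b1} and Proposition \ref{forward}. Item 2 follows from item 1, Pinsker's inequality, and the bounds $\TV(\rho(0),\rho(\delta))\le3d\delta$ and $\TV(\hat\rho,\rho_{\rm out})\le\eta$. For a unit vector $\ket\psi$ and $f=\bra\psi\Omega_\tau\ket\psi$, we have $\TV(\ket\psi\bra\psi,\Omega_\tau)\le\sqrt{1-f}\le\sqrt{-\log f}$. Item 3 then follows from \eqref{b2} and Jensen's inequality.

\paragraph*{Existence of an estimator}
Apply Proposition \ref{grid} to each $N_a$ and $\rho(t)$, with $\kappa=\kappa(t)$. The resulting estimator is continuous in $t$. For a suitable $b=O(m^4)$, the operators in Assumption \ref{as2} are contractions, so they have block encodings. The excess loss is
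\[
O\big(d\,(T+\log(T/\delta))\,me^{-m}\big),
\]
which is at most $\epsilon$ for some $m=O(\log(d/\epsilon))$. With these values, $\Gamma=d\,\mathrm{polylog}(d/\epsilon)$. \qed

\subsection{Proof of Theorem \ref{learn}}\label{a-learn}
Let $\theta\in\mathbb R^n$, with $n=6dJQ|\cO|$, list the real and imaginary parts of the Pauli coefficients of the operators $\sqrt{1+x}\,B_{a,x}(t)$. By \eqref{Lambda}, $\cL$ is a quadratic form in $\theta$. By Proposition \ref{proper}, it is convex on the affine space defined by $\sum_xB_{a,x}=N_a$.

Each matrix entry of this form is a combination, of weight $O(m)$, of integrals of $\tr\rho(t)OO'$ over one interval, with $O,O'\in\cO$. If $OO'$ acts nontrivially on $j$ qubits, then
\[
\tr\rho(t)OO'=e^{-4jt}\tr\rho(0)OO' .
\]
Each $OO'$ is a Pauli string up to a known phase. By Hoeffding's inequality, $O(|\cO|^2\xi^{-2}\log|\cO|)$ single-copy measurements estimate all the $\tr\rho(0)OO'$ to accuracy $\xi$, with probability at least $0.99$. The matrix of $\cL$ is then known to within $\zeta=O(nmT\xi)$ in operator norm.

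Add $\zeta\|\theta\|_2^2$ to the estimated form. The result is convex on the affine space, and on $\cB$ it differs from $\cL$ by at most $2\zeta nb^2$. An inverse polynomial $\xi$ makes this difference at most $\epsilon/3$.

Minimizing the modified form over $\cB$ is a bounded second-order cone program. The estimator with $B_{a,1}=N_a$ and all other components zero is strictly feasible. So the program can be solved to accuracy $\epsilon/3$ in polynomial time. The solution has $\cL(B)\le\min_{\cB}\cL+\epsilon$, and hence $\cE(B)\le\min_{\cB}\cE+\epsilon$. Theorem \ref{elbo} and Proposition \ref{forward} give the claim. \qed

\end{document}
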